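# The Price of Model Error in Tracking Unknown Dynamics: A Sharp Regret Exponent for Contracting Robots

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much the error of a learned target model must cost a robot that tracks the target. The target does not react to the robot, and regret is measured against a clairvoyant model predictive controller (MPC). Navsalkar, Zhou and Tzoumas (2026) show that errors of size $\delta$ cost $O(\delta)$ average regret. We construct a Lipschitz robot that satisfies their assumptions and for which no causal controller does better.

For smooth contracting robots, the rate improves. Suppose that the robot contracts at rate $\rho<1$ and has a $\theta$-Hölder Jacobian, that the target models expand at rate at most $L>1$, and that the MPC law is Lipschitz with a closed loop that expands more slowly than $L$. In the worst case over such systems, the optimal average regret is $\delta^p$ up to logarithmic factors, where

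$$p=1+\min\Big\{\theta,\ \frac{\log(1/\rho)}{\log L}\Big\}.$$

The upper bound is attained by correcting a forecast of the clairvoyant input with one proximal step. It allows input constraints and unknown, switching target models. The lower bounds hold for all randomized causal controllers, even when the model is known. Every exponent in $(1,2]$ occurs for a two-state linear robot with one saturating input. For controllable linear robots with a stabilizing MPC and no saturation, $O(\delta^2)$ is attainable for every $L$.

## 1. Introduction

A robot that pursues another vehicle or follows a pedestrian plans against a forecast of the target's motion. When the forecast comes from a model learned online, some error remains after any amount of data, because the model class is limited and the target is noisy. This residual error governs the long-run performance.

Navsalkar, Zhou and Tzoumas (2026), henceforth NZT, combine online learning with MPC for this task. Their benchmark is the same MPC supplied with the true future target states. For a non-switching target they prove

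$$\mathbb E[\mathrm{Regret}_T]=O\Big(T^{3/4}+\Big(T\sum_{t=1}^T\sum_{j=0}^{N-1}\|\epsilon_t^j\|^2\Big)^{1/2}\Big),\tag{1}$$

where $N$ is the MPC horizon and $\epsilon_t^j$ is the approximation error $j+1$ steps ahead. With $\kappa$ switches, the first term becomes $\sqrt{\kappa+1}\,T^{3/4}+\tilde O((\kappa+1)\sqrt T)$. Errors of size $\delta$ thus give long-run average regret $O(\delta)$.

The linear dependence has a structural cause. A finite-horizon MPC does not minimize the total cost, so that cost can have a nonzero slope at the benchmark's inputs. Missing those inputs by $\delta$ can then cost order $\delta$. We ask whether a different controller can avoid this loss.

*Contributions.* Our answer is expressed through the function

$$\psi_\theta(r)=r\,\omega_\theta(r),\qquad \omega_\theta(r)=\sum_{k\ge0}\rho^k\min\{1,L^kr\}^\theta .\tag{2}$$

Here $\theta\in(0,1]$ measures the robot's smoothness, $\rho\in(0,1)$ its contraction, and $L>1$ the expansion of the target models. Splitting the sum at $k=\lceil\log_L(1/r)\rceil$ gives, as $r\to0$,

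$$\psi_\theta(r)\asymp\begin{cases}r^{1+\theta},&\rho L^\theta<1,\\ r^{1+\theta}\log(1/r),&\rho L^\theta=1,\\ r^{1+\log(1/\rho)/\log L},&\rho L^\theta>1.\end{cases}\tag{3}$$

We write $p=1+\min\{\theta,\log(1/\rho)/\log L\}$ for the exponent in (3), and prove the following.

1. **Under the assumptions of NZT alone, the error term in (1) cannot be improved.** For one Lipschitz robot, every causal controller has average regret $\Omega(\delta)$ (Theorem 2 with $\theta=0$).
2. **For smooth contracting robots, an error of size $r$ costs $O(\psi_\theta(r))$.** This requires a Lipschitz MPC law whose closed loop expands more slowly than $L$. Learning among $P$ models with $\kappa$ switches adds $O((\kappa+1)\log(2PT))$ (Theorem 1).
3. **The exponent $p$ is optimal in the worst case** for all $\theta,\rho,L$ and $N\ge2$ (Theorems 2 and 3). As a charge per error, $\psi_\theta$ is optimal up to a constant, unless $\theta<1$ and $\rho L^\theta=1$ (Corollary 3).
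4. **For controllable linear robots with a stabilizing MPC, exponents below 2 require input constraints.** Without constraints, the charge is quadratic for every $L$ (Corollary 2).

*Comparison with NZT.* We keep their cost, benchmark and information pattern. Our lower bounds satisfy their boundedness and Lipschitz assumptions. Our upper bounds need smoothness and stability assumptions that they do not make, and the constants may grow exponentially with $N$. Under these assumptions, gradient descent on random features gives regret $O(T^{1-p/2}(E+\kappa+1)^{p/2})$ when $\rho L^\theta\ne1$, where $E$ is the total squared one-step error (Corollary 1). This improves their dependence on $T$, on $\kappa$ and on the error.

*Structure of the Paper.* Section 2 reviews related work, and Section 3 states the problem. Section 4 describes the controller, and Section 5 gives its guarantees. Section 6 presents the lower bounds, and Section 7 concludes. Proofs are in the Appendix (Section 8).

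## 2. Related Work

**First-order bounds for predictive control.** NZT is the closest work. Zhou and Tzoumas (2025) obtain a bound of the form (1) for unknown robot dynamics with process noise. Karapetyan et al. (2025) compare with general Lipschitz benchmark policies, through a bound that is first order in the input discrepancy. Lin et al. (2022) and Cheng et al. (2026) obtain square-root dependence on the total squared prediction error. Their benchmark is the offline optimum, so our theorems do not supersede theirs.

**Second-order bounds.** In unconstrained linear-quadratic control, regret against the exact optimum is a sum of squared input errors. Foster and Simchowitz (2020) exploit this, as do Tsiamis et al. (2024) for linear targets with bounded multi-step dynamics. That identity relies on the optimality of the benchmark. Our upper bounds do not.

**Online learning for control.** The proximal step borrows from optimistic online learning (Chiang et al., 2012; Rakhlin and Sridharan, 2013). Li, Chen and Li (2019) improve an initial plan by gradient steps that use exact previews. Xu (2026) simulates causal benchmark policies and steers toward their trajectories. Preciado (2026) studies forecast residuals weighted by a controller's cost sensitivity. Our learning modules are standard: Fixed-Share (Herbster and Warmuth, 1998), which NZT also use, and constant-step gradient descent (Cesa-Bianchi, Long and Warmuth, 1996).

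**Stable systems driven by chaos.** The ratio $\log(1/\rho)/\log L$ is classical as the Hölder exponent of Weierstrass's function (Hardy, 1916). It also describes the response of a contracting system to a chaotic drive (Hunt, Ott and Yorke, 1997). What is new here, to our knowledge, is the regret exponent $p$, the controller that attains it, and the lower bounds against a finite-horizon benchmark.

## 3. Tracking With an Imperfect Target Model

The robot has known dynamics

$$x_{t+1}=F(x_t,u_t),\qquad u_t\in\mathcal U,$$

where $x_1$ is known and $\mathcal U$ is compact. The stage cost is $c(x,y,u)=\|x-y\|_Q^2+\|u\|_R^2$, with $Q\succeq0$ and $R\succ0$. The total cost is $J(u)=\sum_{t=1}^Tc(x_t,y_t,u_t)$.

The target states $y_{1-\tau},\dots,y_{T+N}$ lie in a compact set $\mathcal Y$ with more than one point, and are fixed in advance. A *causal controller* chooses $u_t$ from the target states up to time $t$ and its own randomness.

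Let $z_t=y_{t-\tau:t}$. A *model* is a map $h:\mathcal Y^{\tau+1}\to\mathcal Y$, and the controller has a library $\mathcal H$ of models. We write $\bar h(z)$ for the history obtained from $z$ by dropping the oldest entry and appending $h(z)$. Put $T'=T+N-1$. Given models $h_1^\circ,\dots,h^\circ_{T'}\in\mathcal H$, the *approximation errors* are

$$\epsilon_t=y_{t+1}-h_t^\circ(z_t).$$

The *MPC law* $\varphi(x_t,y_{t:t+N-1})$ is the first input of a feasible plan that minimizes $\sum_{k=t}^{t+N-1}c(x_k,y_k,u_k)$.

**Definition 1 (Dynamic Regret).** The clairvoyant MPC starts at $x_1^\star=x_1$ and applies $u_t^\star=\varphi(x_t^\star,y_{t:t+N-1})$. The regret is $\mathrm{Regret}_T=J(u)-J(u^\star)$.

**Problem 1 (Price of Model Error).** Find the smallest nondecreasing function $\chi$, with $\chi(0)=0$, for which a causal controller guarantees

$$\mathbb E[\mathrm{Regret}_T]\le\sum_{t=1}^{T'}\chi(\|\epsilon_t\|)+o(T),\tag{4}$$

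uniformly over all targets and all constant sequences $h_t^\circ\equiv h\in\mathcal H$.

By the *NZT assumptions* we mean their Assumptions 1–3. These state that tracking errors are bounded, that the clairvoyant cost-to-go is Lipschitz on compact sets uniformly in $t$ and $T$, and that $\varphi$ is Lipschitz in the target window.

## 4. Overview of the Method

We abbreviate $\psi=\psi_\theta$ and $\omega=\omega_\theta$. At each time $t$, the controller runs three modules.

**(i) Model selection.** Suppose $|\mathcal H|=P$. Set $\gamma=(1-\rho)/4$ and $\beta=\gamma/T'$, and let $w_1$ be uniform on $\mathcal H$. Draw $h_t\sim w_t$. When $y_{t+1}$ arrives, update

$$m_t(h)=\frac{\psi(\|y_{t+1}-h(z_t)\|)}{\psi(\operatorname{diam}\mathcal Y)},\qquad \bar w_{t+1}(h)=\frac{w_t(h)(1-\gamma m_t(h))}{1-\gamma\langle w_t,m_t\rangle},\qquad w_{t+1}=(1-\beta)\bar w_{t+1}+\frac\beta P.$$

**(ii) Simulation of the benchmark.** Along the clairvoyant trajectory, define $\lambda_{T+1}=0$ and

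$$\lambda_s=\nabla_xc+(\partial_xF)^\top\lambda_{s+1},\qquad g_s=\nabla_uc+(\partial_uF)^\top\lambda_{s+1},\tag{5}$$

with derivatives evaluated at $(x_s^\star,y_s,u_s^\star)$. Thus $g_s$ is the gradient of $J$ in $u_s$ at $u^\star$.

Extend the observed target sequence into the future by iterating $h_t$. Simulate the clairvoyant MPC from $x_1$ on this sequence, and evaluate (5) along the simulation. Let $\hat u_t$ and $\hat g_t$ be the resulting input and gradient at time $t$.

**(iii) Correction.** For a constant $\Lambda$, apply

$$u_t\in\operatorname*{argmin}_{u\in\mathcal U}\ \langle\hat g_t,u\rangle+\Lambda\,\psi(\|u-\hat u_t\|).\tag{6}$$

The correction moves downhill far enough to pay for the possibility that $\hat u_t$ lies uphill of $u_t^\star$. What remains is the product of the errors in $\hat u_t$ and $\hat g_t$. A model error $r$ changes $\hat u_t$ by $O(r)$. It changes the forecast $k$ steps ahead by $O(\min\{1,L^kr\})$, and that step enters the gradient with weight $\rho^k$. This explains (2).

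The method never differentiates the MPC law, so changes of active constraints cause no difficulty.

## 5. Performance Guarantees

**Assumption 1 (Smooth Contracting Robot).** The map $F$ is differentiable, and its Jacobian is $\theta$-Hölder on bounded sets. There is a compact convex set $\mathcal X\ni x_1$ with $F(\mathcal X\times\mathcal U)\subseteq\mathcal X$. In some linear state coordinates, $\|\partial_xF\|\le\rho<1$ on $\mathcal X\times\mathcal U$.

A stable linear robot satisfies this with $\theta=1$ and any $\rho<1$ above its spectral radius. Neither $\mathcal U$ nor $J$ needs to be convex.

**Assumption 2 (Expansion of Target Models).** There are $C_h\ge1$ and $L>1$ such that the iterate $\bar h^k$ is $C_hL^k$-Lipschitz for all $h\in\mathcal H$ and $k\ge1$.

Every library of uniformly Lipschitz models satisfies this for some $L$.

**Assumption 3 (Lipschitz MPC).** There is a set $\mathcal X^\star\subseteq\mathcal X$ that contains $x_1$ and is invariant under the maps $G_Y(x)=F(x,\varphi(x,Y))$, $Y\in\mathcal Y^N$. The law $\varphi$ is Lipschitz on $\mathcal X^\star\times\mathcal Y^N$. For some $C_\varphi$ and $\sigma\in[1,L)$, every composition of $k$ maps $G_Y$ is $C_\varphi\sigma^k$-Lipschitz on $\mathcal X^\star$.

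An exponentially incrementally stable closed loop has $\sigma=1$. In general, the last condition can be met by enlarging $L$, which still leaves $p>1$.

Below, $C$ denotes constants that may depend on the robot, the cost, $\mathcal Y$, $N$, $\Lambda$, and the constants in the assumptions. They do not depend on $T$, $P$, $\kappa$ or the target.

**Theorem 1 (Upper Bound).** *Under Assumptions 1–3 there is a constant $\Lambda_0$ with the following property. For $\Lambda\ge\Lambda_0$, every target, and every sequence $h_t^\circ$ with at most $\kappa$ switches in a library of $P$ models, the method satisfies*

$$\mathbb E[\mathrm{Regret}_T]\le C\sum_{t=1}^{T'}\psi_\theta(\|\epsilon_t\|)+C(\kappa+1)\log(2PT).$$

The method uses the constants in the assumptions, but needs neither $\kappa$ nor the size of the errors.

For random-feature models, gradient descent can replace module (i). Let $\mathcal Y$ be convex, let $\mathcal D$ be compact and convex, and let $\Phi$ be a feature matrix with $\|\Phi(z)\|\le B_\Phi$. Take the library $h_\alpha(z)=\Pi_{\mathcal Y}(\Phi(z)\alpha)$, $\alpha\in\mathcal D$, where $\Pi$ denotes projection. Start from any $\alpha_1\in\mathcal D$ and use $h_t=h_{\alpha_t}$, with

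$$\alpha_{t+1}=\Pi_{\mathcal D}\big(\alpha_t-\eta\,\Phi(z_t)^\top(\Phi(z_t)\alpha_t-y_{t+1})\big),\qquad\eta=1/(2B_\Phi^2).$$

**Corollary 1 (Random-Feature Models).** *Suppose Assumptions 1–3 hold for this library and $\Lambda\ge\Lambda_0$. Let $\alpha_t^\circ\in\mathcal D$ switch at most $\kappa$ times, and put $E=\sum_{t\le T'}\|y_{t+1}-\Phi(z_t)\alpha_t^\circ\|^2$. Then*

$$\mathrm{Regret}_T\le C\,T\,\psi_\theta\Big(\sqrt{(E+\kappa+1)/T}\Big),$$

*where $C$ also depends on $B_\Phi\operatorname{diam}\mathcal D$.*

This bound is always $O(\sqrt{T(E+\kappa+1)})$. It is $O(T^{1-p/2}(E+\kappa+1)^{p/2})$ if $\rho L^\theta\ne1$. In particular, it is $O(E+\kappa+1)$ if $\theta=1$ and $\rho L<1$.

**Corollary 2 (Linear Robots Without Saturation).** *Let $F(x,u)=Ax+Bu$, with $(A,B)$ controllable and the inputs unconstrained. Suppose that the closed-loop matrix of the MPC is Schur stable and that Assumption 2 holds for some $L$. Then, in the notation of Theorem 1, a causal controller achieves*

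$$\mathbb E[\mathrm{Regret}_T]\le C\sum_{t=1}^{T'}\|\epsilon_t\|^2+C(\kappa+1)\log(2PT).$$

The matrix $A$ may be unstable here.

**Remark 1 (Uncorrected MPC is first order).** Take $F(x,u)=x/2+u$, $\mathcal U=[-1,1]$, $Q=R=1$ and $N=2$. Let $y_t\equiv1$, and let the only model be the constant $1-\delta$. Given a constant reference $s\in[0,1]$, MPC converges to $(x,u)=(2s/3,s/3)$. Feeding it the model's forecast therefore gives average regret $(2\delta+5\delta^2)/9$. With the same model, Theorem 1 gives $O(\delta^2)$.

## 6. Lower Bounds

A causal controller can sometimes outperform a finite-horizon MPC, so showing that the target is hard to predict is not enough. In each instance below, we bound the cost of every causal controller directly. Each library consists of a single model, known to the controller.

### 6.1 The limit set by smoothness

The first robot suffers wear whenever its inputs depart from the target's nominal law. The clairvoyant MPC departs only by the target's noise. A causal controller sees that noise after the law has amplified it.

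*Dynamics.* Fix $\theta\in[0,1]$, $L>1$ and $N\ge2$. Put $\nu=1+\theta$, $m=\lceil\log3/\log L\rceil$ and $n=N+m-1$. Identify $\mathbb R^2$ with $\mathbb C$, and let $\mathcal U=\{|u|\le1/2\}$. The state $(x^{(1)},\dots,x^{(n)},w)\in\mathbb C^n\times\mathbb R$ starts at zero and obeys

$$x^{(1)}_{t+1}=u_t,\qquad x^{(i+1)}_{t+1}=x^{(i)}_t,\qquad w_{t+1}=\big|2x_t^{(N-1)}-(2x_t^{(n)})^3\big|^\nu.$$

These dynamics are control-affine and locally Lipschitz.

*Target and cost.* Target states have the form $y=(\zeta,0,\dots,0,-1)$ with $|\zeta|=1$. The model has $\tau=m-1$ and predicts $\zeta_{t+1}=\zeta_{t+1-m}^3$. The cost is

$$c=|x^{(1)}-\zeta|^2+\mu(w+1)^2+|u|^2,\qquad\mu=1/288.$$

**Theorem 2 (Smoothness Lower Bound).** *This instance satisfies the NZT assumptions. If $\theta>0$, it also satisfies Assumptions 1–3 for every $\rho\in(0,1)$. For every $\delta\in(0,1/4]$, there is a random target with $\|\epsilon_t\|\le\delta$ for all $t$ against which every causal controller has*

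$$\mathbb E[\mathrm{Regret}_T]\ge\frac{\delta^{1+\theta}\,T}{288}-C,$$

*where $C$ depends only on $N$ and $L$.*

**Remark 2 (Tightness of the error term in (1)).** Iterating the model gives $(j+1)$-step predictors with error at most $3^{j+1}\delta$. The error term in (1) is then $O(\delta T)$, which Theorem 2 matches at $\theta=0$.

These predictors also lie in the Gaussian Fourier class $\mathcal F_2(B_h)$ of NZT, for a suitable $B_h$. They are polynomials in $z$, and $\|z\|^2=2m$ on $\mathcal Y^m$, so multiplying them by $e^{-a(\|z\|^2-2m)}$ changes nothing there. For small $a>0$, the Fourier transform of the product is bounded by a constant times the Gaussian sampling density.

### 6.2 The limit set by saturation

The second robot is linear. Its target occasionally receives a small kick, which grows into a large excursion. The clairvoyant MPC responds just before the kick. Once the kick is visible, the input constraint is active and it is too late to profit.

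*Dynamics and cost.* Fix $\rho\in(0,1)$, $L>1$ and $N\ge2$. Put $D=1/(1-\rho)$, and take

$$x_{t+1}=\begin{pmatrix}0&0\\0&\rho\end{pmatrix}x_t+\begin{pmatrix}1\\1\end{pmatrix}u_t,\qquad x_1=0,\quad\mathcal U=[0,1],\quad Q=I,\quad R=2D^3.$$

*Target.* Let $\tau=0$ and $\mathcal Y=\{0,-D\}\times(\{0\}\cup\{\pm L^{-k}:k=0,1,\dots\})$. The model is

$$h(a,b)=\begin{cases}(-D,Lb),&|b|<1,\\(0,0),&|b|=1.\end{cases}$$

**Theorem 3 (Saturation Lower Bound).** *This instance satisfies the NZT assumptions, and Assumptions 1–3 for every $\theta\in(0,1]$. Let $K\ge N$ be an integer, $\delta=L^{-K}$, and $n=\lfloor(T-1)/(K+1)\rfloor$. There is a random target with exactly $n$ nonzero errors, each of norm $\delta$, against which every causal controller has*

$$\mathbb E[\mathrm{Regret}_T]\ge\frac{(1-\rho)^4}{32}\,n\,\psi_1(\delta).$$

The countable set $\mathcal Y$ lets one construction cover all $L>1$. For $L=\pi$, Section 8.5 also proves the bound for a trigonometric model on a rectangle, along a sequence $\delta\to0$ and with $80$ in place of $32$.

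### 6.3 The sharp exponent

For an instance with a finite library, define

$$\mathcal R(\delta)=\limsup_{T\to\infty}\frac1T\inf\,\sup\,\mathbb E[\mathrm{Regret}_T].$$

The infimum is over causal controllers. The supremum is over targets that follow some fixed model in the library with all errors at most $\delta$.

**Corollary 3 (Sharp Exponent).** *Fix $\theta\in(0,1]$, $\rho\in(0,1)$, $L>1$ and $N\ge2$.*

*(a) Every instance with a finite library that satisfies Assumptions 1–3 has $\mathcal R(\delta)\le C\psi_\theta(\delta)$.*

*(b) Some such instance has $\mathcal R(\delta)=\Omega(\delta^p/\log(1/\delta))$ as $\delta\to0$. The logarithm can be dropped if $\rho L^\theta<1$.*

*(c) Suppose $\theta=1$ or $\rho L^\theta\ne1$. On the instance in (b), every $\chi$ that is achievable in (4) satisfies $\chi(r)=\Omega(\psi_\theta(r))$ as $r\to0$.*

## 7. Conclusion

The linear dependence on model error proved by NZT is optimal under their assumptions. Under Assumptions 1–3, the optimal worst-case exponent is $1+\min\{\theta,\log(1/\rho)/\log L\}$. Feeding the forecast directly to MPC can miss this rate, and one proximal correction attains it.

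*Future work.* First, logarithmic factors in $\mathcal R(\delta)$ remain undetermined when $\rho L^\theta\ge1$. Second, our upper bounds do not cover saturated robots that are only marginally stable, such as a double integrator. Third, the hard instances are designed examples, and we have not tested the correction on physical systems.

## 8. Appendix

### 8.1 Proof of Theorem 1

We work in the coordinates of Assumption 1. The proof uses only that $c$ is a quadratic polynomial and that $\varphi$ is a $\mathcal U$-valued map satisfying Assumption 3.

By (2), $\omega$ is continuous and nondecreasing, and $\min\{1,r\}^\theta\le\omega(r)\le1/(1-\rho)$. Also $\omega(sr)\le s\,\omega(r)$ for $s\ge1$. Hence, for $a,b\ge0$ and $s\ge1$,

$$\psi(sa)\le s^2\psi(a),\qquad\psi(a+b)\le4\psi(a)+4\psi(b),\qquad a\,\omega(b)\le\psi(a)+\psi(b).\tag{7}$$

The last two inequalities follow by comparing with $\max\{a,b\}$.

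Define the errors that the model chosen at time $t$ makes on later data:

$$r_{t,i}=\|y_{t+i+1}-h_t(z_{t+i})\|\quad(0\le i\le T'-t),$$

with $r_{t,i}=0$ for larger $i$. Put $\ell_t=\sum_{i\ge0}\rho^i\psi(r_{t,i})$. We use two lemmas, proved in Sections 8.7 and 8.8.

**Lemma 1 (Cost Expansion).** *For all $u_1,\dots,u_T\in\mathcal U$,*

$$J(u)-J(u^\star)\le\sum_{t=1}^T\big(\langle g_t,u_t-u_t^\star\rangle+C\|u_t-u_t^\star\|^{1+\theta}\big).$$

**Lemma 2 (Forecast Errors).** *For any choice of $h_t\in\mathcal H$,*

$$\|\hat u_t-u_t^\star\|\le C\max_{i<N}r_{t,i},\qquad\|\hat g_t-g_t\|\le C\sum_{i\ge0}\rho^i\omega(r_{t,i}).$$

The constants in both lemmas are independent of $\Lambda$.

*Step 1 (the correction).* Fix $t$, and write

$$a=\|u_t-\hat u_t\|,\qquad b=\|u_t^\star-\hat u_t\|,\qquad d=\|u_t-u_t^\star\|\le a+b.$$

Since $u_t^\star$ is feasible in (6),

$$\langle\hat g_t,u_t-u_t^\star\rangle\le\Lambda\psi(b)-\Lambda\psi(a).$$

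Since $\mathcal U$ is bounded, $d^{1+\theta}\le C\psi(d)$. Lemma 2 and (7) then give a constant $C_1$, independent of $\Lambda$, such that

$$\langle g_t-\hat g_t,u_t-u_t^\star\rangle+Cd^{1+\theta}\le C_1(\psi(d)+\ell_t)\le4C_1\psi(a)+4C_1\psi(b)+C_1\ell_t.$$

Set $\Lambda_0=4C_1$ and add the two inequalities. The coefficient of $\psi(a)$ is nonpositive. Lemma 2 and (7) also give $\psi(b)\le C\ell_t$. By Lemma 1, for every sequence of selected models,

$$\mathrm{Regret}_T\le C\sum_{t=1}^T\sum_{i\ge0}\rho^i\psi(r_{t,i}).\tag{8}$$

*Step 2 (the weights move slowly).* Continue the weight recursion up to $w_{T'+1}$. The weights are deterministic because the target is fixed. Since $m_s\in[0,1]$,

$$w_{s+1}(h)\ge(1-\beta)(1-\gamma)w_s(h)\ge\tfrac{1+\rho}2\,w_s(h).$$

Therefore, for $t+i\le T'$,

$$\mathbb E\,\psi(r_{t,i})=\psi(\operatorname{diam}\mathcal Y)\,\langle w_t,m_{t+i}\rangle\le C\Big(\frac2{1+\rho}\Big)^i\langle w_{t+i},m_{t+i}\rangle.$$

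As $2\rho/(1+\rho)<1$, inequality (8) yields

$$\mathbb E[\mathrm{Regret}_T]\le C\sum_{s=1}^{T'}\langle w_s,m_s\rangle.\tag{9}$$

*Step 3 (Fixed-Share).* Set $h^\circ_{T'+1}=h^\circ_{T'}$. The ratio $w_{s+1}(h^\circ_{s+1})/\bar w_{s+1}(h_s^\circ)$ is at least $1-\beta$ if there is no switch, and at least $\beta/P$ otherwise. Multiplying over $s$,

$$1\ge\frac1P(1-\beta)^{T'}\Big(\frac\beta P\Big)^\kappa\prod_{s=1}^{T'}\frac{1-\gamma m_s(h_s^\circ)}{1-\gamma\langle w_s,m_s\rangle}.$$

Take logarithms and use $x\le-\log(1-x)\le2x$ on $[0,1/2]$. This gives

$$\gamma\sum_s\langle w_s,m_s\rangle\le2\gamma\sum_sm_s(h_s^\circ)+\log P+\kappa\log(P/\beta)+2\gamma.$$

Since $m_s(h_s^\circ)=\psi(\|\epsilon_s\|)/\psi(\operatorname{diam}\mathcal Y)$, substituting into (9) proves the theorem. ∎

### 8.2 Proof of Corollary 1

Let $e_s=\Phi(z_s)\alpha_s-y_{s+1}$ and $e_s^\circ=\Phi(z_s)\alpha_s^\circ-y_{s+1}$. Projection is nonexpansive, so

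$$\|\alpha_{s+1}-\alpha_s^\circ\|^2-\|\alpha_s-\alpha_s^\circ\|^2\le-2\eta\langle e_s,e_s-e_s^\circ\rangle+\tfrac\eta2\|e_s\|^2\le-\tfrac\eta2\|e_s\|^2+\eta\|e_s^\circ\|^2.$$

Summing over each interval on which $\alpha_s^\circ$ is constant gives $\sum_{s\le T'}\|e_s\|^2\le C(E+\kappa+1)$.

Each update moves the parameter by at most $\eta B_\Phi\|e_s\|$. Thus $r_{t,i}\le\sum_{j=0}^i\|e_{t+j}\|$ for $t+i\le T'$, and

$$\sum_tr_{t,i}^2\le C(i+1)^2(E+\kappa+1).$$

Put $\bar r^2=(E+\kappa+1)/T$. By (7) and monotonicity, $\psi(r)\le\psi(\bar r)(1+r^2/\bar r^2)$ for all $r\ge0$. Inequality (8) does not require a finite library, so

$$\mathrm{Regret}_T\le C\,T\,\psi(\bar r)\sum_{i\ge0}\rho^i\big(1+(i+1)^2\big)\le C\,T\,\psi(\bar r).\qquad∎$$

### 8.3 Proof of Corollary 2

The unconstrained MPC law is linear. Its closed-loop matrix is stable, so the set $\mathcal X^\star$ of states reachable from $x_1$ under the maps $G_Y$ is bounded. Compositions of these maps are uniformly Lipschitz.

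By controllability, choose a gain $K_0$ with $A+BK_0$ nilpotent. In suitable coordinates, $\|A+BK_0\|\le\rho:=1/(2L)$. Use $v=u-K_0x$ as the input. The cost remains a quadratic polynomial, and the benchmark law becomes $\varphi(x,Y)-K_0x$.

Restrict $v$ to a closed ball containing all values of this law on $\mathcal X^\star\times\mathcal Y^N$. A sufficiently large ball $\mathcal X\supseteq\mathcal X^\star$ is then invariant. Assumptions 1–3 hold with $\theta=\sigma=1$, so the proof of Theorem 1 applies. Since $\rho L=1/2$, we have $\psi_1(r)\le2r^2$. ∎

### 8.4 Proof of Theorem 2

*Step 1 (assumptions).* We have $x_t^{(i)}=u_{t-i}$, so $u_t$ first affects $w$ at time $t+N$. This is outside the MPC window. The MPC therefore chooses $u_t$ to minimize $|u_t|^2+|u_t-\zeta_{t+1}|^2$, and its law is $\Pi_{\mathcal U}(\zeta_{t+1}/2)$.

This law is Lipschitz and ignores the state. Two closed-loop trajectories driven by the same windows coincide after $n+1$ steps. The set $\mathcal X=\mathcal U^n\times[0,4]$ is invariant. These facts give the NZT assumptions, and Assumption 3 with $\sigma=1$.

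For $\theta>0$, the function $|\cdot|^\nu$ has a $\theta$-Hölder gradient. The state Jacobian is bounded on $\mathcal X$ and strictly block lower triangular. A diagonal rescaling makes its norm at most any given $\rho$, which gives Assumption 1. Finally, $\bar h^k$ has Lipschitz constant at most $3^{\lceil k/m\rceil}\le3L^k$, which gives Assumption 2.

*Step 2 (target and cost).* Let $s_t$ be independent uniform signs. Set $\zeta_t=1$ for $t\le1$, and

$$\zeta_t=\zeta_{t-m}^3\exp(\mathrm i s_t\delta)\qquad(t\ge2).$$

All errors have norm at most $\delta$. Set $u_t=0$ outside $1\le t\le T$, and define

$$\hat\zeta_t=2u_{t-1},\qquad e_t=|\hat\zeta_t-\zeta_t|,\qquad v_t=|\hat\zeta_{t+m}-\hat\zeta_t^3|.$$

Then $e_t,v_t\le2$ and $w_t=v_{t-n}^\nu$. Using $|u|^2+|u-\zeta|^2=\frac12|2u-\zeta|^2+\frac12$,

$$J(u)=\big(\tfrac12+\mu\big)T+\sum_{t=1}^T\big(\tfrac12e_t^2+2\mu v_t^\nu+\mu v_t^{2\nu}\big)+O(n).\tag{10}$$

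The clairvoyant MPC has $e_t=0$ and $v_t\le\delta$, apart from $O(n)$ boundary terms. Its sum in (10) is at most $\mu(2\delta^\nu+\delta^{2\nu})T+O(n)$.

*Step 3 (causal controllers).* Let $\mathcal F_t$ be generated by the target up to time $t$ and the controller's randomness. For $t\ge2$, put $\bar e_t=\mathbb E[e_t\mid\mathcal F_{t-1}]$.

Given $\mathcal F_{t-1}$, the point $\hat\zeta_t$ is fixed. The two possible values of $\zeta_t$ are $2\sin\delta$ apart and have mean $\zeta_{t-m}^3\cos\delta$. Hence

$$\bar e_t\ge\sin\delta,\qquad|\hat\zeta_t-\zeta_{t-m}^3|\le\bar e_t+\delta^2/2.\tag{11}$$

Since $|\hat\zeta_t|\le1=|\zeta_t|$, factoring the difference of cubes gives $|\hat\zeta_t^3-\zeta_t^3|\ge e_t(3-3e_t)$. The triangle inequality and (11) then give

$$3e_t\le v_t+\bar e_{t+m}+(3e_t^2+\delta^2/2).$$

By convexity of $x^\nu$, and because $e_t\le2$ and $1\le\nu\le2$,

$$3e_t^\nu\le v_t^\nu+\bar e_{t+m}^\nu+(3e_t^2+\delta^2/2)^\nu\le v_t^\nu+\bar e_{t+m}^\nu+72e_t^2+\delta^{2\nu}/2.$$

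Jensen's inequality and (11) give $\mathbb Ee_t^\nu\ge\mathbb E\bar e_t^\nu\ge\sin^\nu\delta$ for $t\ge2$. Also $e_1=1$. Taking expectations and summing over $t\le T$,

$$\sum_t\mathbb Ev_t^\nu\ge2T\sin^\nu\delta-72\sum_t\mathbb Ee_t^2-T\delta^{2\nu}/2-4m.$$

Insert this into (10) and discard the nonnegative terms $\mu v_t^{2\nu}$. The terms in $e_t^2$ cancel because $144\mu=1/2$. Subtracting the clairvoyant cost,

$$\mathbb E[\mathrm{Regret}_T]\ge\mu T\big(4\sin^\nu\delta-2\delta^\nu-2\delta^{2\nu}\big)-O(n).$$

For $\delta\le1/4$, we have $\sin^\nu\delta\ge\frac{47}{48}\delta^\nu$ and $\delta^{2\nu}\le\delta^\nu/4$. The expression in parentheses is therefore at least $\delta^\nu$. ∎

### 8.5 Proof of Theorem 3

Write $q_t$ for the second state coordinate and $y_t=(a_t,b_t)$.

*Step 1 (assumptions).* Assumption 1 holds with $\mathcal X=[0,1]\times[0,D]$.

For Assumption 2, note that $h$ ignores $a$, and consider two points with $b\ne b'$. If $|b|,|b'|\le L^{-k}$, their images under $h^k$ are $L^k|b-b'|$ apart. Otherwise $|b-b'|\ge(L-1)L^{-k}$. We may therefore take $C_h=\max\{1,\operatorname{diam}\mathcal Y/(L-1)\}$.

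The last planned input of the MPC is zero. The others form a vector $\mathbf u\in[0,1]^{N-1}$ that minimizes

$$R\|\mathbf u\|^2+\|\mathbf u-\mathbf a\|^2+\|M\mathbf u+q_t\mathbf v-\mathbf b\|^2.$$

Here $\mathbf a,\mathbf b$ list the next $N-1$ target coordinates, $M_{ij}=\rho^{i-j}\mathbf 1_{i\ge j}$, and $\mathbf v=(\rho,\dots,\rho^{N-1})$. By strong convexity, the minimizer is Lipschitz in $(q_t,\mathbf a,\mathbf b)$.

Suppose that changing $q_t$ by $\tilde q$ changes the minimizer by $\tilde{\mathbf u}$. Adding the two optimality inequalities gives

$$(R+1)\|\tilde{\mathbf u}\|^2\le-\|M\tilde{\mathbf u}\|^2-\tilde q\langle\mathbf v,M\tilde{\mathbf u}\rangle\le\tfrac14\|\mathbf v\|^2\tilde q^2\le\tfrac D4\tilde q^2.$$

Thus $\|\tilde{\mathbf u}\|\le(1-\rho)|\tilde q|/2$. The closed loop ignores the first state coordinate and contracts the second by the factor $(1+\rho)/2$. Assumption 3 follows with $\sigma=1$. The NZT assumptions also follow, since differences in stage cost between two closed-loop trajectories decay geometrically.

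*Step 2 (target).* Let $t_j=1+(j-1)(K+1)$, so that $t_{n+1}\le T$. Take independent uniform signs $s_1,\dots,s_n$, and put $s_{n+1}=0$. Start at $y_1=(-D,1)$. Set $y_{t_j+1}=(0,s_j\delta)$ for $j\le n+1$, and $y_{t+1}=h(y_t)$ at all other times.

With $\delta_k=L^k\delta$, we have $b_{t_j+1+k}=s_j\delta_k$ for $0\le k\le K$. Since $\delta_K=1$, we have $h(y_{t_j})=(0,0)$ for $j\le n+1$. The nonzero errors therefore occur exactly at $t_1,\dots,t_n$. Moreover, $a_{t+1}=0$ at $t=t_1,\dots,t_{n+1}$, and $a_{t+1}\le-D$ at all other times. Define

$$S_0=\sum_{k=0}^{N-2}\rho^k\delta_k,\qquad S=\sum_{k=0}^K\rho^k\delta_k,\qquad\text{so that}\quad\delta\le S_0\le S\le D.$$

*Step 3 (causal controllers).* Expanding the squares,

$$J(u)-J(0)=\sum_{t=1}^T(Ru_t^2+\|x_t\|^2)-2\sum_{t=1}^{T-1}u_t\Gamma_t,\qquad\Gamma_t=a_{t+1}+\sum_{k=0}^{T-t-1}\rho^kb_{t+1+k}.\tag{12}$$

If $a_{t+1}\le-D$, then $\Gamma_t\le0$, because $|b_s|\le1$ for all $s$. At the remaining times,

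$$\Gamma_{t_j}=S\sum_{i=j}^n\rho^{t_i-t_j}s_i.\tag{13}$$

This has mean zero and is independent of a causal $u_{t_j}$. Since $u_t\ge0$, every causal controller satisfies $\mathbb E[J(u)-J(0)]\ge0$.

*Step 4 (clairvoyant inputs).* In the MPC problem at time $t$, half the derivative in a planned input $u_s$, $s\le t+N-2$, equals

$$(R+1)u_s-a_{s+1}+\sum_{k=0}^{t+N-2-s}\rho^k(q_{s+1+k}-b_{s+1+k}).$$

Planned states are nonnegative, so this is strictly positive whenever $a_{s+1}\le-D$. All such planned inputs vanish. In particular, $u_t^\star=0$ except at $t_1,\dots,t_{n+1}$.

Since $K\ge N$, only the first planned input can be nonzero at time $t_j$. Thus

$$u_{t_j}^\star=\Pi_{[0,1]}\left(\frac{s_jS_0-q_{t_j}^\star\sum_{k=0}^{N-2}\rho^{2k+1}}{R+1+\sum_{k=0}^{N-2}\rho^{2k}}\right).$$

This is zero unless $s_j=1$, and it is always at most $S_0/(R+1)<1$. Hence $q_t^\star\le DS_0/(R+1)$ for all $t$. The subtracted term is then at most $D^2S_0/(R+1)\le S_0/2$, and the denominator is at most $2R$. Therefore

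$$u^\star_{t_j}\ge\frac\delta{4R}\quad\text{if }s_j=1.\tag{14}$$

*Step 5 (clairvoyant gain).* The input $u_{t_j}^\star$ depends only on $s_1,\dots,s_j$, and $s_ju^\star_{t_j}=u^\star_{t_j}$. By (13), $\mathbb E[u_{t_j}^\star\Gamma_{t_j}]=S\,\mathbb Eu_{t_j}^\star$ for $j\le n$.

By Young's convolution inequality, the quadratic part of (12) at $u^\star$ is at most

$$(R+1+D^2)\sum_t(u_t^\star)^2\le\tfrac32S_0\sum_tu_t^\star\le\tfrac32S\sum_tu_t^\star.$$

Together with (14), this gives

$$\mathbb E[J(u^\star)-J(0)]\le-\frac S2\sum_{j=1}^n\mathbb Eu_{t_j}^\star\le-\frac{nS\delta}{16R}.$$

Finally, $S\ge\rho^K$, so $\omega_1(\delta)=S+\rho^{K+1}D\le(1+\rho D)S=DS$. By Step 3,

$$\mathbb E[\mathrm{Regret}_T]\ge\frac{n\,\psi_1(\delta)}{16RD}=\frac{(1-\rho)^4}{32}\,n\,\psi_1(\delta).\qquad∎$$

*A trigonometric variant.* On $\mathcal Y=[-2D,0]\times[-1,1]$, take

$$h(a,b)=\big(-D(1+\cos\pi b),\ \sin\pi b\big).$$

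Its $k$-th iterate is $(1+D)\pi^k$-Lipschitz, so $L=\pi$. Set $\delta_K=1$, $\delta_k=\arcsin(\delta_{k+1})/\pi$ for $k<K$, and $\delta=\delta_0$. Then $\delta_k\le2^{k-K}$.

With these $\delta_k$, the target has all the properties listed in Step 2. Steps 3–5 again give expected regret at least $nS\delta/(16R)$. From $\sin x\ge x(1-x^2/6)$, we obtain, for $k\le K$,

$$\frac{\delta_k}{\pi^k\delta}\ge1-\frac{\pi^2}6\sum_{j\ge1}4^{-j}>\frac25.$$

Hence $\omega_1(\delta)\le\frac52S+\rho^{K+1}D\le\frac52DS$. This proves the bound with $80$ in place of $32$.

### 8.6 Proof of Corollary 3

Part (a) is Theorem 1 with $\kappa=0$.

If $\rho L^\theta<1$, use Theorem 2. It gives $\mathcal R(\delta)\ge\delta^{1+\theta}/288$. Averaging (4) over its random target gives the same lower bound on $\chi(\delta)$. By (3), this proves (b) and (c).

If $\rho L^\theta\ge1$, use Theorem 3. Given a small $r$, put $K=\lceil\log_L(1/r)\rceil$ and $\delta=L^{-K}\in(r/L,r]$. By (7), $\psi_1(\delta)\ge\psi_1(r)/L^2$. Letting $T\to\infty$ gives

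$$\mathcal R(r)=\Omega\big(\psi_1(r)/(K+1)\big),\qquad\chi(r)\ge\chi(\delta)=\Omega(\psi_1(r)).$$

In this case $\rho L\ge1$ and $p=1+\log(1/\rho)/\log L$, so (3) gives $\psi_1(r)=\Omega(r^p)$. It also gives $\psi_1\asymp\psi_\theta$ when $\theta=1$ or $\rho L^\theta>1$. ∎

### 8.7 Proof of Lemma 1

Put $\tilde x_t=x_t-x_t^\star$ and $\tilde u_t=u_t-u_t^\star$. Then $\tilde x_1=0$, and Assumption 1 gives $\|\tilde x_{t+1}\|\le\rho\|\tilde x_t\|+C\|\tilde u_t\|$. By Young's convolution inequality,

$$\sum_t\|\tilde x_t\|^{1+\theta}\le C\sum_t\|\tilde u_t\|^{1+\theta}.\tag{15}$$

By (5), $\|\lambda_t\|\le C+\rho\|\lambda_{t+1}\|$, so the $\lambda_t$ are uniformly bounded. The function

$$(x,u)\mapsto c(x,y_t,u)+\langle\lambda_{t+1},F(x,u)\rangle$$

therefore has a uniformly $\theta$-Hölder gradient on $\mathcal X\times\operatorname{conv}\mathcal U$. That gradient equals $(\lambda_t,g_t)$ at $(x_t^\star,u_t^\star)$. Taylor's inequality gives

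$$c(x_t,y_t,u_t)-c(x_t^\star,y_t,u_t^\star)\le\langle\lambda_t,\tilde x_t\rangle-\langle\lambda_{t+1},\tilde x_{t+1}\rangle+\langle g_t,\tilde u_t\rangle+C\big(\|\tilde x_t\|^{1+\theta}+\|\tilde u_t\|^{1+\theta}\big).$$

On summing over $t$, the first two terms telescope to zero. Inequality (15) completes the proof. ∎

### 8.8 Proof of Lemma 2

Fix $t$, and let hats denote the simulation made at that time. Write $r_i=r_{t,i}$, and put

$$W_k=\sum_{i=0}^{k-1}L^{k-1-i}r_i,$$

with $W_k=0$ for $k\le0$. Then $W_{k+1}\ge LW_k$ for every integer $k$.

*Step 1 (target).* For $1\le k\le T+N-t$,

$$z_{t+k}-\bar h_t^k(z_t)=\sum_{i=0}^{k-1}\Big[\bar h_t^{k-1-i}(z_{t+i+1})-\bar h_t^{k-1-i}\big(\bar h_t(z_{t+i})\big)\Big].$$

Since $\|z_{t+i+1}-\bar h_t(z_{t+i})\|=r_i$, Assumption 2 gives $\|\hat y_{t+k}-y_{t+k}\|\le C_hW_k$. The true and simulated MPC windows at time $t+j$ thus differ by at most $CW_{j+N}$. This also holds for negative $j$.

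*Step 2 (benchmark).* Replace the simulated closed-loop maps by the true ones, one time step at a time. By Assumption 3, for $0\le k\le T-t$,

$$\|\hat x_{t+k}-x_{t+k}^\star\|\le C\sum_{j<k}\sigma^{k-1-j}W_{j+N}\le CW_{k+N}\sum_{j<k}\sigma^{k-1-j}L^{j-k}\le CW_{k+N},$$

where the last step uses $\sigma<L$.

Let $\Delta_k$ be the distance between $(\hat x,\hat y,\hat u)$ and $(x^\star,y,u^\star)$ at time $t+k$. The law $\varphi$ is Lipschitz and all variables lie in compact sets, so

$$\Delta_k\le C\min\{1,W_{k+N}\}.$$

The case $k=0$ proves the first claim.

*Step 3 (gradient).* Subtract the two copies of (5). Since the $\lambda_s$ are bounded and the derivatives are $\theta$-Hölder,

$$\|\hat\lambda_{t+k}-\lambda_{t+k}\|\le\rho\|\hat\lambda_{t+k+1}-\lambda_{t+k+1}\|+C\Delta_k^\theta,\qquad\|\hat g_t-g_t\|\le C\|\hat\lambda_{t+1}-\lambda_{t+1}\|+C\Delta_0^\theta.$$

Hence $\|\hat g_t-g_t\|\le C\sum_{k\ge0}\rho^k\min\{1,W_{k+N}\}^\theta$. The function $s\mapsto\min\{1,s\}^\theta$ is subadditive. Substituting $l=k+N$ and exchanging sums,

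$$\|\hat g_t-g_t\|\le C\rho^{1-N}\sum_{l\ge1}\rho^{l-1}\sum_{i=0}^{l-1}\min\{1,L^{l-1-i}r_i\}^\theta=C\rho^{1-N}\sum_{i\ge0}\rho^i\omega(r_i).$$

This proves the second claim. ∎
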